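# A short convergence proof for an outer approximation method in Lipschitz optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the global convergence of the algorithm of Yamada, Tanaka and Tanino (2008). The algorithm minimizes a function, Lipschitz continuous on a ball with a known constant, over a compact convex subset having the center of the ball as an interior point. Neither the algorithm nor its assumptions are changed. The proof consists of two elementary inequalities and the compactness of a sphere. It also bounds the error at each iteration.

**Keywords:** Global Convergence, Lipschitz Optimization, Cutting Plane, Error Bound.

## 1 Introduction

In this paper, we study the outer approximation algorithm of Yamada, Tanaka and Tanino (2008) for minimizing a Lipschitz function on a compact convex set with nonempty interior. Their algorithm, which builds on Thach and Tuy (1987), lifts the problem to a hemisphere and repeatedly cuts off the farthest vertex of a polytope. Their main theorem [8, Theorem 3.3 and Corollary 3.1] states that all accumulation points of the provisional solutions are globally optimal.

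The proof in [8], which is the only earlier proof known to us, has three stages. The first shows that the accumulation points of the trial points are feasible. The second shows the same for the vertices, by a case distinction on subsequences. These stages use the boundedness and closedness theorems for subdifferentials in Rockafellar (1970). The third stage shows that, if convergence fails, a point outside the sphere survives all cuts. That point is obtained by a radial dilation with a carefully chosen factor.

We retain the idea of a surviving point and make two simplifications.

- We move the point *vertically* instead of radially. Its objective and constraint values then stay fixed. No dilation factor is needed, and the main estimate reduces to $\delta^2+h^2\le(\delta+h)^2$ for $\delta,h\ge0$.
- We omit the first two stages. It is enough that the norms of the vertices tend to the radius of the sphere, and this follows from a one-line bound on the distance between trial points.

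Arguments based on the separation of trial points are classical and go back at least to Kelley (1960). They are used by Bouttier et al. (2020) for the Piyavskii–Shubert algorithm and by Göß et al. (2024) for norm-induced cuts. Rewriting a linear cut in terms of squared distances is also standard, as in the theory of power diagrams (Aurenhammer (1987)) and the relief indicator method (Thach and Tuy (1990)); we cite these two works from memory. Our proofs use no result from any of these papers or from [8].

Section 2 states the problem and its assumptions. Section 3 recalls the algorithm and analyzes it. The whole convergence proof is in subsection 3.3, and subsection 3.4 contains some consequences.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. The open and closed balls in $\mathbb R^n$ with center $x$ and radius $\delta\ge0$ are $B^n_<(x,\delta)$ and $B^n_\le(x,\delta)$; thus $B^n_<(x,0)=\emptyset$. The interior of a set $X$ is $\operatorname{int}X$, and the subdifferential of a convex function $g$ is $\partial g$. The map $\pi:\mathbb R^{n+1}\to\mathbb R^n$ deletes the last coordinate.

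## 2 A Lipschitz Optimization Problem

Let $f:\mathbb R^n\to\mathbb R$ be Lipschitz continuous with constant $L>0$ on an open set $A$. Let $g:=\max\{g_1,\dots,g_m\}$, where each $g_j:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable. The problem is

$$
\text{(LOP)}\ \begin{cases}\text{minimize}& f(x),\\ \text{subject to}& x\in D:=\{x\in\mathbb R^n: g(x)\le0\}.\end{cases}
$$

The assumptions of [8] are in force throughout:

**(A1)** $D$ is compact, and $g$ is negative at some point.

**(A2)** $0\in\operatorname{int}D$.

**(A3)** $D\subset B^n_\le(0,r)\subset A$ for a given $r>0$.

Put $\bar f:=f\circ\pi$ and $\bar g:=g\circ\pi$. The lifted problem is

$$
\text{(MP)}\ \begin{cases}\text{minimize}& \bar f(u),\\ \text{subject to}& u\in S:=\{u\in\mathbb R^{n+1}:\|u\|=r,\ u_{n+1}\ge0,\ \bar g(u)\le0\}.\end{cases}
$$

The set $S$ is compact, and $\pi$ maps it bijectively onto $D$. Hence both problems attain the same minimum, which we denote by $f^*$.

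## 3 An Outer Approximation Method

In this section, we recall the cuts and the algorithm from [8], and then prove convergence.

### 3.1 Cutting Planes

For $z\in\mathbb R^{n+1}$ with $\|z\|=r$, $\alpha\in\mathbb R$ and $t\in\partial\bar g(z)$, define two affine functions of $u$:

$$
\ell(u,z,\alpha):=\langle z,u\rangle-r^2+\frac12\left(\max\left\{0,\frac{\bar f(z)-\alpha}{L}\right\}\right)^2,
$$

$$
\rho(u,t,z):=\begin{cases}\langle t,u-z\rangle+\bar g(z),&\text{if }\bar g(z)>0,\\ 0,&\text{otherwise.}\end{cases}
$$

Dropping the square in $\ell$, and using the definition of a subgradient in $\rho$, we obtain

$$
\ell(u,z,\alpha)\le0\ \Longrightarrow\ \langle z,u\rangle\le r^2, \tag{1}
$$

$$
\pi(u)\in D\ \Longrightarrow\ \rho(u,t,z)\le0. \tag{2}
$$

### 3.2 Formulation of the Algorithm

**Algorithm OA** (Yamada, Tanaka and Tanino (2008))

**Step 0.** Put $P_0:=[-r,r]^n\times[0,r]$, $z^0=w^1:=(0,\dots,0,r)$ and $k:=1$. Take $t^0\in\partial\bar g(z^0)$.

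**Step 1.** Put $\alpha_k:=\bar f(w^k)$ and

$$
P_k:=\{u\in P_0:\ \ell(u,z^i,\alpha_k)\le0,\ \rho(u,t^i,z^i)\le0,\ i=0,\dots,k-1\}.
$$

Take a vertex $v^k$ of $P_k$ of largest norm. If $\|v^k\|\le r$, stop.

**Step 2.** Put $z^k:=rv^k/\|v^k\|$ and take $t^k\in\partial\bar g(z^k)$. Put $w^{k+1}:=z^k$ if $z^k\in S$ and $\bar f(z^k)<\alpha_k$, and $w^{k+1}:=w^k$ otherwise. Increase $k$ by one and go to step 1.

The function $\rho(\cdot,t^0,z^0)$ vanishes, so $P_1$ is the same as in [8]. Since the norm is convex, $v^k$ maximizes it over the whole of $P_k$.

Write $x^i:=\pi(z^i)$. Each $z^i$ lies on the upper hemisphere, so $x^i\in A$, and $z^i\in S$ exactly when $x^i\in D$. Therefore $w^k\in S$ and

$$
\alpha_k=\min\{f(x^i):\ 0\le i<k,\ x^i\in D\}. \tag{3}
$$

### 3.3 Global Convergence

In this subsection, we show that a ball of improving points keeps $v^k$ away from the sphere, and that $v^k$ cannot stay away from it.

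**Lemma 3.1** *Suppose that iteration $k$ is reached. Let $x\in D$ and $\delta\ge0$ satisfy $B^n_<(x,\delta)\subset D$ and $f(x)+L\delta\le\alpha_k$. Then*

$$
u:=\left(x,\ \sqrt{r^2+\delta^2-\|x\|^2}\right)\in P_k,
$$

*and hence $\|v^k\|^2\ge r^2+\delta^2$.*

**Proof.** Fix $i<k$ and put $d:=\|x-x^i\|$. The Lipschitz condition gives

$$
f(x^i)-\alpha_k\le f(x)+Ld-\alpha_k\le L(d-\delta).
$$

If $d<\delta$, then $x^i\in D$ and $f(x^i)<\alpha_k$, contrary to (3). Thus $d\ge\delta$, and so $h:=\max\{0,(f(x^i)-\alpha_k)/L\}\le d-\delta$. Since $\|u\|^2=r^2+\delta^2$, $\|z^i\|=r$ and $\|u-z^i\|\ge d$,

$$
2\ell(u,z^i,\alpha_k)=\delta^2+h^2-\|u-z^i\|^2\le(\delta+h)^2-d^2\le0 .
$$

Also, $\rho(u,t^i,z^i)\le0$ by (2). Finally, $u\in P_0$, because $\|x\|\le r$, $u_{n+1}\ge0$, and (1) with $z=z^0$ gives $u_{n+1}\le r$. □

The choice $x=\pi(w^k)$, $\delta=0$ shows that $P_k\ne\emptyset$. Thus the algorithm is well defined, and $\|v^k\|\ge r$ at every iteration.

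**Lemma 3.2** *If algorithm* OA *does not stop, then $\|v^k\|\to r$.*

**Proof.** For $i<k$, (1) gives $\langle z^i,v^k\rangle\le r^2$. Hence

$$
\|z^i-z^k\|^2=2r^2-\frac{2r}{\|v^k\|}\langle z^i,v^k\rangle\ge2r^2\left(1-\frac r{\|v^k\|}\right).
$$

Let $R>r$. The points $z^k$ with $\|v^k\|\ge R$ have mutual distances at least $r\sqrt{2(1-r/R)}>0$. As the sphere is compact, there are only finitely many such $k$. □

The following theorem contains Theorem 3.3 and Corollary 3.1 of [8].

**Theorem 3.1** *Assume* (A1)–(A3). *If algorithm* OA *stops at iteration $k$, then $w^k$ and $\pi(w^k)$ are globally optimal for* (MP) *and* (LOP), *respectively. Otherwise $\alpha_k\to f^*$, and all accumulation points of $\{w^k\}$ and $\{\pi(w^k)\}$ are globally optimal for* (MP) *and* (LOP), *respectively.*

**Proof.** By (3), the values $\alpha_k$ are nonincreasing and at least $f^*$. Let $\bar\alpha$ be their infimum, and suppose that $\bar\alpha>f^*$. Since $D$ is convex with nonempty interior, $\operatorname{int}D$ is dense in $D$. So $f(x)<\bar\alpha$ for some $x\in\operatorname{int}D$. Choose $\delta>0$ with $B^n_<(x,\delta)\subset D$ and $f(x)+L\delta\le\bar\alpha$. By Lemma 3.1, $\|v^k\|^2\ge r^2+\delta^2$ at every iteration. Then the algorithm does not stop and $\|v^k\|\not\to r$, contrary to Lemma 3.2.

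Hence $\bar\alpha=f^*$. As $\alpha_k=\bar f(w^k)=f(\pi(w^k))$, all assertions follow from the continuity of $\bar f$ and $f$ on the closed sets $S$ and $D$. □

### 3.4 Consequences of the Proof

In this subsection, we record two results that were not needed for convergence. The first quantifies the stopping rule with a tolerance, which is proposed in [8] without an error estimate.

**Corollary 3.1** *Assume* (A1)–(A3), *and let $\sigma>0$ satisfy $B^n_<(0,\sigma)\subset D$. Then, at every iteration,*

$$
0\le f(\pi(w^k))-f^*\le L\left(1+\frac r\sigma\right)\sqrt{\|v^k\|^2-r^2}.
$$

*If the stopping test is replaced by $\|v^k\|\le r+\tau$ with $\tau>0$, then the algorithm stops after finitely many iterations at a feasible point whose objective error is at most $L(1+r/\sigma)\sqrt{\tau(2r+\tau)}$.*

**Proof.** Let $x^*$ solve (LOP), and put $\delta_k:=\sqrt{\|v^k\|^2-r^2}$. If $\delta_k\ge\sigma$, the estimate follows from $\alpha_k\le f(0)\le f^*+Lr$. Otherwise, take $\delta\in(\delta_k,\sigma)$ and $x:=(1-\delta/\sigma)x^*$. By convexity,

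$$
B^n_<(x,\delta)=\left(1-\frac\delta\sigma\right)x^*+\frac\delta\sigma B^n_<(0,\sigma)\subset D.
$$

Since $\|v^k\|^2<r^2+\delta^2$, Lemma 3.1 forces

$$
\alpha_k<f(x)+L\delta\le f^*+L\left(1+\frac r\sigma\right)\delta .
$$

Letting $\delta\downarrow\delta_k$ proves the estimate. Finite termination follows from Lemma 3.2. □

The second result recovers the two feasibility statements [8, Theorems 3.1 and 3.2] that our proof bypasses.

**Corollary 3.2** *Assume* (A1)–(A3). *If algorithm* OA *does not stop, then $\{z^k\}$ and $\{v^k\}$ have the same accumulation points, and these lie in $S$.*

**Proof.** By Lemma 3.2, $\|v^k-z^k\|=\|v^k\|-r\to0$. So the accumulation points coincide and lie on the upper hemisphere. Suppose that a subsequence of $\{z^k\}$ tends to $\bar z$ with $\bar g(\bar z)>0$. For large indices $i<k$ of this subsequence, $\bar g(z^i)>0$. The cut $\rho(v^k,t^i,z^i)\le0$ and the subgradient inequality then give

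$$
\bar g(z^i)\le\langle t^i,z^i-v^k\rangle\le\bar g(2z^i-v^k)-\bar g(z^i).
$$

Letting $i,k\to\infty$ along the subsequence gives $\bar g(\bar z)\le0$, a contradiction. □

## 4 Conclusions

We have proved the convergence theorem of Yamada, Tanaka and Tanino under its original assumptions by comparing two facts. A feasible ball of radius $\delta$ on which the Lipschitz bound guarantees improvement forces $\|v^k\|^2\ge r^2+\delta^2$, while compactness forces $\|v^k\|\to r$ in an infinite run. The cuts $\rho$ enter the proof of Theorem 3.1 only through (2). That theorem and the error bound therefore remain true if these cuts are omitted, or replaced by any affine cuts satisfying (2).

## References

[1] Aurenhammer, F., "Power Diagrams: Properties, Algorithms and Applications," *SIAM Journal on Computing*, 16 (1987), pp.78–96.

[2] Bouttier, C., T. Cesari, M. Ducoffe and S. Gerchinovitz, "Regret Analysis of the Piyavskii–Shubert Algorithm for Global Lipschitz Optimization," arXiv:2002.02390 (2020).

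[3] Göß, A., A. Martin, S. Pokutta and K. Sharma, "Norm-induced Cuts: Outer Approximation for Lipschitzian Constraint Functions," arXiv:2403.11546 (2024).

[4] Kelley, J.E., Jr., "The Cutting-Plane Method for Solving Convex Programs," *Journal of the Society for Industrial and Applied Mathematics*, 8 (1960), pp.703–712.

[5] Rockafellar, R.T., *Convex Analysis*, Princeton University Press, Princeton, N.J., (1970).

[6] Thach, P.T. and H. Tuy, "Global Optimization under Lipschitzian Constraints," *Japan Journal of Applied Mathematics*, 4 (1987), pp.205–217.

[7] Thach, P.T. and H. Tuy, "The Relief Indicator Method for Constrained Global Optimization," *Naval Research Logistics*, 37 (1990), pp.473–497.

[8] Yamada, S., T. Tanaka and T. Tanino, "A Successive Approximation Method for Solving a Lipschitz Optimization Problem," *RIMS Kôkyûroku*, 1611 (2008), pp.18–25.
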